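# Degenerate minimizers and the difficulty gap for any number of quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bomze and Overton showed that a global minimizer of a quadratic function over two ellipsoids has a positive semidefinite Hessian of the Lagrangian whenever the two binding gradients are linearly dependent. We extend this result in two directions, assuming the Mangasarian-Fromovitz constraint qualification. First, at a global minimizer of a problem with $m$ quadratic inequalities and dependent binding gradients, some Hessian of the Lagrangian has at most $m-2$ negative eigenvalues. Ellipsoids attain this bound for every $m\ge2$. Second, we consider semidefinite programs factorized with $s$ columns, and a local minimizer that yields an extreme point of rank $s$. Such a point has a semidefinite certificate of global optimality if the rank of the binding gradients and the dimension of the multiplier set are both less than $s(s+3)/2$. Neither threshold can be raised.

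**Key words:** Non-convex optimization, global optimality condition, degeneracy, inertia, trust region problem, low-rank semidefinite optimization

## 1 Introduction

We consider the problem

$$\min\{f_0(\mathsf x): f_i(\mathsf x)\le 0,\ i=1,\dots,m\},\tag{1}$$

where $m\ge1$ and $f_0,\dots,f_m$ are quadratic functions on $\mathbb R^n$, not necessarily convex. For ellipsoidal constraints, $m=1$ is the trust region problem and $m=2$ is the *Celis-Dennis-Tapia (CDT) problem* [CDT85]. A Karush-Kuhn-Tucker (KKT) point is globally optimal if the Hessian of the Lagrangian is positive semidefinite (psd). The failure of the converse for $m\ge2$ is known as the difficulty gap.

At a nondegenerate global solution of the CDT problem, the Hessian has at most one negative eigenvalue [Yua90, PY97]. Bomze and Overton [BO15, Thm. 2.5] found that at a *degenerate* solution, where the binding gradients are dependent, some Hessian is psd. Their proof uses two features of the case $m=2$: dependent gradients are parallel, and Yuan's lemma applies to the resulting pair of forms. Both features are lost for $m\ge3$.

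Our aim is to find out what degeneracy does for larger $m$. There are two main results, both under the Mangasarian-Fromovitz constraint qualification (MFCQ).

The first is that global optimality and degeneracy each remove one negative eigenvalue, and that the two savings add up. A degenerate global minimizer of (1) has a Hessian with at most $m-2$ negative eigenvalues (Corollary 2.1). The bound is attained for every $m\ge2$.

The second concerns programs in a matrix variable with $s$ columns, that is, factorized semidefinite programs. The Barvinok-Pataki rank bound [Bar95, Pat98] shows that a solvable semidefinite program with at most $s(s+3)/2$ constraints has a solution of rank at most $s$. We prove that at a local minimizer which yields an extreme point of rank $s$, the count splits in two. If the rank of the binding gradients and the dimension of the multiplier set are *separately* below $s(s+3)/2$, there is no difficulty gap (Corollary 2.3). This reaches points with $s^2+3s-2$ binding constraints, about twice the classical number. The main tool is that every subspace of codimension $s-1$ in $\mathbb R^{s\times s}$ contains an orthogonal matrix.

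Earlier index bounds at degenerate points are mostly local; see [Aru00]. Yuan's lemma and its use in local optimality conditions are extended in [CY99, BT04, Hae17, Mas18, SX21], and three homogeneous constraints are analyzed in [ALY23]. Our topological tool, Lemma 2.2, is a form of Agrachev's theory of quadratic inequalities [Agr90, AL12]. The local bound in Theorem 2.1(a) is a direct consequence of that theory, and the nondegenerate bound $m-1$ is the expected extension of Yuan's theorem. The new step is the combination of the two savings.

For factorized programs, Burer and Monteiro [BM05] treat local minimizers without regularity assumptions, but count every constraint. Boumal, Voroninski and Bandeira [BVB20] obtain the same threshold on the gradients as our Theorem 2.3(a), for equality constraints whose gradients have locally constant rank. We show that this threshold survives at points where the rank jumps, and we determine how much degeneracy it tolerates.

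We write $\psi(\mathsf M)$ for the number of negative eigenvalues of a symmetric matrix $\mathsf M$, counted with multiplicity. The trace inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. Inequalities between vectors hold componentwise. Cohomology is Čech cohomology with coefficients in $\mathbb Z_2$.

## 2 Optimality conditions

### 2.1 Multipliers and directions of negative curvature

Let $\bar{\mathsf x}$ be a KKT point of (1), let $B$ index the binding constraints, and expand

$$f_i(\bar{\mathsf x}+\mathsf d)=f_i(\bar{\mathsf x})+\mathsf g_i^\top\mathsf d+\tfrac12\mathsf d^\top\mathsf A_i\mathsf d.$$

We assume MFCQ: some $\mathsf v$ satisfies $\mathsf g_i^\top\mathsf v<0$ for all $i\in B$. For convex constraints this follows from Slater's condition. The multiplier set

$$\Lambda=\Big\{\lambda\in\mathbb R^B_+:\ \mathsf g_0+\sum_{i\in B}\lambda_i\mathsf g_i=\mathsf o\Big\}$$

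is then a nonempty polytope. Put

$$\mathsf H(\lambda)=\mathsf A_0+\sum_{i\in B}\lambda_i\mathsf A_i,\qquad \bar\psi=\min_{\lambda\in\Lambda}\psi(\mathsf H(\lambda)),$$

$$r=\dim\operatorname{span}\{\mathsf g_i:i\in B\},\qquad k=\dim\Lambda\le |B|-r,\qquad \kappa=\max\{k,1\}.$$

We call $\bar{\mathsf x}$ *degenerate* if $r<|B|$.

Let $\mathsf J$ have the rows $\mathsf g_i^\top$, and let $\mathsf q(\mathsf d)$ have the entries $\frac12\mathsf d^\top\mathsf A_i\mathsf d$, for $i\in\{0\}\cup B$. Since $\Lambda\neq\emptyset$, the rank of $\mathsf J$ is $r$. We shall search for improving directions in

$$N=\{\mathsf d:\ \|\mathsf d\|=1,\ \mathsf d^\top\mathsf H(\lambda)\mathsf d<0\ \text{ for all }\lambda\in\Lambda\}.$$

This set is symmetric and open in the sphere. Its image in the projective space $\mathbb{RP}^{n-1}$ is denoted by $[N]$.

**Lemma 2.1** *There is a continuous even map $\mathsf w:N\to\mathbb R^n$ such that*

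$$\mathsf J\mathsf w(\mathsf d)+\mathsf q(\mathsf d)<\mathsf o\quad\text{for all }\mathsf d\in N.\tag{2}$$

*If $\bar{\mathsf x}$ is a local minimizer, then $\mathsf J\mathsf d\ne\mathsf o$ for all $\mathsf d\in N$.*

**Proof.** Fix $\mathsf d\in N$ and suppose that $\mathsf J\mathsf w+\mathsf q(\mathsf d)<\mathsf o$ has no solution. Separation gives a nonzero $\mu\ge\mathsf o$ with $\mathsf J^\top\mu=\mathsf o$ and $\mu^\top\mathsf q(\mathsf d)\ge0$. MFCQ forces $\mu_0>0$. Dividing by $\mu_0$ yields $\lambda\in\Lambda$ with $\mathsf d^\top\mathsf H(\lambda)\mathsf d\ge0$, which is impossible.

The solutions $\mathsf w$ form a convex set, which is the same for $\pm\mathsf d$, and each solution remains valid near $\pm\mathsf d$. A partition of unity on $[N]$ now gives the required map.

If $\mathsf J\mathsf d=\mathsf o$, then along the curve $\bar{\mathsf x}+t\mathsf d+t^2\mathsf w(\mathsf d)$ the objective and the binding constraints change by $t^2[\mathsf J\mathsf w(\mathsf d)+\mathsf q(\mathsf d)]+O(t^3)$. By (2), $\bar{\mathsf x}$ is not a local minimizer. □

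### 2.2 The topology of the negative directions

Let $\omega$ be the first Stiefel-Whitney class of the tautological line bundle on $\mathbb{RP}^{n-1}$. The next lemma uses the method of [Agr90, AL12]. We include a proof in the form we need.

**Lemma 2.2** *If $j\ge0$ and $\bar\psi\ge\kappa+j$, then $\omega^j$ is nonzero on $[N]$. In particular, $N\neq\emptyset$.*

**Proof.** Consider the compact sets

$$F=\mathbb{RP}^{n-1}\setminus[N],\qquad E=\{(\lambda,[\mathsf d])\in\Lambda\times\mathbb{RP}^{n-1}:\mathsf d^\top\mathsf H(\lambda)\mathsf d\ge0\}.$$

The projection $E\to F$ is onto and has convex fibers. By the Vietoris-Begle theorem it induces an isomorphism in cohomology.

Now let $\pi:E\to\Lambda$ be the other projection. Shrinking the component of $\mathsf d$ in the negative eigenspace of $\mathsf H(\lambda)$ deforms the fiber over $\lambda$ onto a projective subspace of dimension $n-1-\psi(\mathsf H(\lambda))$. So the $b$-th cohomology group of the fiber is $\mathbb Z_2$, generated by $\omega^b$, when $\lambda$ lies in the closed set

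$$\Lambda_b=\{\lambda\in\Lambda:\psi(\mathsf H(\lambda))\le n-1-b\},$$

and it is zero otherwise. As $\pi$ is proper, $R^b\pi_*\mathbb Z_2$ is the constant sheaf on $\Lambda_b$, extended by zero. The Leray spectral sequence of $\pi$ therefore has the terms $H^a(\Lambda_b)$ on its second page.

A compact subset of $\mathbb R^k$ has no cohomology in degrees $a\ge\kappa$. By assumption, $\Lambda_b$ is empty for $b>n-1-\kappa-j$. Hence $H^c(F)=0$ for all $c>n-2-j$.

Thus $\omega^{n-1-j}$ vanishes on $F$, and so on an open neighborhood of $F$. This neighborhood and $[N]$ cover $\mathbb{RP}^{n-1}$. If $\omega^j$ vanished on $[N]$, the product $\omega^{n-1}$ would vanish on $\mathbb{RP}^{n-1}$, which is false. □

We combine this with two standard facts of Borsuk-Ulam type.

**Lemma 2.3** *Let $\mathsf u,\mathsf v:N\to\mathbb R^r$ be continuous, with $\mathsf u$ odd and $\mathsf v$ even.*

(a) *If $\omega^r\neq0$ on $[N]$, then $\mathsf u$ has a zero.*

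(b) *If $r\ge1$ and $\omega^{r-1}\ne0$ on $[N]$, then $\mathsf u(\mathsf d)$ and $\mathsf v(\mathsf d)$ are linearly dependent for some $\mathsf d\in N$.*

**Proof.** The cases $r=0$ in (a) and $r=1$ in (b) only require $N\ne\emptyset$. In the other cases, suppose $\mathsf u$ has no zero. It then embeds the tautological line bundle over $[N]$ in the trivial bundle of rank $r$. The orthogonal complement has rank $r-1$ and total Stiefel-Whitney class $(1+\omega)^{-1}=1+\omega+\omega^2+\cdots$. Hence $\omega^r=0$, proving (a). If $\mathsf u$ and $\mathsf v$ are everywhere independent, $\mathsf v$ splits a trivial line off this complement. Then $\omega^{r-1}=0$, proving (b). □

### 2.3 Local and global inertia bounds

**Theorem 2.1** *Let $\bar{\mathsf x}$ be feasible for (1) and satisfy MFCQ.*

(a) *If $\bar{\mathsf x}$ is a local minimizer, then $\bar\psi\le r+\kappa-1$.*

(b) *If $\bar{\mathsf x}$ is a global minimizer and all constraints are binding, then $\bar\psi\le r+\kappa-2$.*

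**Proof.** By MFCQ, $\bar{\mathsf x}$ is a KKT point. The maps $\mathsf u(\mathsf d)=\mathsf J\mathsf d$ and $\mathsf v(\mathsf d)=\mathsf J\mathsf w(\mathsf d)$ take their values in the range of $\mathsf J$, which has dimension $r$. By Lemma 2.1, $\mathsf u$ has no zero on $N$. Lemmas 2.2 and 2.3(a) now give (a).

In (b), MFCQ implies $r\ge1$. Suppose that $\bar\psi\ge\kappa+r-1$. By Lemmas 2.2 and 2.3(b), there are $\mathsf d\in N$ and $\sigma\in\mathbb R$ with $\mathsf J\mathsf w(\mathsf d)=\sigma\mathsf J\mathsf d$. So (2) becomes

$$\sigma\mathsf J\mathsf d+\mathsf q(\mathsf d)<\mathsf o.$$

The inequalities are strict, so we may perturb $\sigma$ to make it nonzero. Because the functions are quadratic, the step from $\bar{\mathsf x}$ to $\bar{\mathsf x}+\sigma^{-1}\mathsf d$ changes $(f_0,\dots,f_m)$ by exactly

$$\sigma^{-2}\,[\sigma\mathsf J\mathsf d+\mathsf q(\mathsf d)]<\mathsf o.$$

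The new point is feasible and has a smaller objective value, a contradiction. □

Our first main result follows. It does not require all constraints to be binding.

**Corollary 2.1** *Let $\bar{\mathsf x}$ be a global minimizer of (1) satisfying MFCQ. Then $\bar\psi\le m-1$. If $\bar{\mathsf x}$ is degenerate, then $\bar\psi\le m-2$.*

**Proof.** At a nondegenerate point, $r=|B|$ and $\kappa=1$. At a degenerate point, $r+\kappa\le|B|$. Apply Theorem 2.1(a) if $|B|\le m-1$, and Theorem 2.1(b) if $|B|=m$. □

For two ellipsoids this is the characterization in [BO15]. With complex variables the characterization extends to three constraints, one more than in the strong duality theorem of [BE06].

**Corollary 2.2** *Let $m=3$ and $f_i(\mathsf z)=\mathsf z^*\mathsf Q_i\mathsf z+2\operatorname{Re}(\mathsf b_i^*\mathsf z)+c_i$ on $\mathbb C^n$, with $\mathsf Q_i$ Hermitian. Regard (1) as a problem on $\mathbb R^{2n}$. A degenerate KKT point satisfying MFCQ is globally optimal if and only if some $\mathsf H(\lambda)$ is psd.*

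**Proof.** Sufficiency is classical. For necessity, Corollary 2.1 gives $\bar\psi\le1$, and all eigenvalues of the real Hessians have even multiplicity. □

### 2.4 Orthogonal matrices in a subspace

In Theorem 2.1, the quantities $r$ and $k$ enter through their sum. For matrix variables they can be separated, by means of the following result. A bound of the same kind follows from the star-shapedness theorem of Lau and Tsing [LT16], but only for codimension at most $1+\log_2 s$. The count of positive pair sums in our proof is an elementary case of the problem of Manickam and Miklós [MM88].

**Theorem 2.2** *Every linear map $L:\mathbb R^{s\times s}\to\mathbb R^{s-1}$ vanishes at some orthogonal matrix.*

The number $s-1$ is best possible, since no orthogonal matrix has a zero first row.

**Proof.** We may assume $s\ge2$. Let $\mathsf R$ minimize $\frac12\|L(\cdot)\|^2$ over the orthogonal group, and suppose that $\mathsf y=L(\mathsf R)\ne\mathsf o$. Put $\Sigma=\mathsf R^\top L^*(\mathsf y)$, where $L^*$ is the adjoint of $L$. Then $\operatorname{tr}\Sigma=\|\mathsf y\|^2>0$.

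Differentiating twice along $\mathsf R\exp(t\Omega)$ gives, for every skew-symmetric $\Omega$,

$$\mathsf y^\top L(\mathsf R\Omega)=\langle\Sigma,\Omega\rangle=0,\qquad \|L(\mathsf R\Omega)\|^2+\langle\Sigma,\Omega^2\rangle\ge0.\tag{3}$$

So $\Sigma$ is symmetric, and the map $\Omega\mapsto L(\mathsf R\Omega)$ has rank at most $s-2$. Let $\sigma_1\ge\dots\ge\sigma_s$ be the eigenvalues of $\Sigma$. In an orthonormal eigenbasis,

$$\langle\Sigma,\Omega^2\rangle=-\sum_{a<b}(\sigma_a+\sigma_b)\,\Omega_{ab}^2 .$$

By (3), this form is nonnegative on a subspace of codimension at most $s-2$. Hence at most $s-2$ pairs $a<b$ have $\sigma_a+\sigma_b>0$.

Since the trace is positive, there is a smallest $i\le\lceil s/2\rceil$ with $\sigma_i+\sigma_{s+1-i}>0$. Every pair $a<b$ with $a\le i$ and $b\le s+1-i$ then has a positive sum. The number of these pairs is

$$\tfrac12\, i\,(2s+1-3i)=s-1+\tfrac12(i-1)(2s-2-3i).$$

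This is at least $s-1$ unless $(s,i)=(3,2)$ or $(5,3)$. In those two cases $\sigma_i>0$, and minimality of $i$ gives $\sigma_{i+1}\le-\sigma_{i-1}<0$, so that $\Sigma$ is nonsingular.

We have proved the theorem for $s\notin\{3,5\}$. We have also proved it, for all $s$, when $L$ ignores the last row of its argument, because $\Sigma$ is then singular.

Now let $s\in\{3,5\}$ and identify $\mathbb R^{s-1}$ with the complex numbers or the quaternions. Let $\mathsf M_a$ be the real matrix of left multiplication by $a$, so that $\mathsf M_a^\top\mathsf M_a=\|a\|^2\mathsf I_{s-1}$. Consider the compact set

$$K=\{(\mathsf U,\mathsf V,[a:\varepsilon])\in SO(s)^2\times\mathbb{RP}^{s-1}:\ L(\mathsf U\operatorname{diag}(\mathsf M_a,\varepsilon)\mathsf V)=\mathsf o\}.$$

For fixed $(\mathsf U,\mathsf V)$ these are $s-1$ homogeneous linear equations in $s$ unknowns. So $K$ projects onto the connected space $SO(s)^2$ with nonempty connected fibers, and $K$ is connected.

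For any $\mathsf v\neq\mathsf o$, the system $L(\mathsf u\mathsf v^\top)=\mathsf o$ has a solution $\mathsf u\ne\mathsf o$. This gives a point of $K$ with $a=0$.

Next apply the case already proved to $\mathsf X\mapsto L(\operatorname{diag}(\mathsf I_{s-1},0)\mathsf X)$. Changing the sign of the last row if necessary, we obtain a zero in $SO(s)$. This gives a point of $K$ with $\varepsilon=0$.

By connectedness, some point of $K$ has $\|a\|=|\varepsilon|$. After scaling both to one, the matrix $\mathsf U\operatorname{diag}(\mathsf M_a,\varepsilon)\mathsf V$ is orthogonal. □

### 2.5 Semidefinite certificates for matrix variables

We now allow equality constraints and study

$$\min_{\mathsf Y\in\mathbb R^{n\times s}}\big\{\langle\mathsf C_0,\mathsf Y\mathsf Y^\top\rangle:\ \langle\mathsf C_i,\mathsf Y\mathsf Y^\top\rangle\le b_i\ (i\in\mathcal I),\ \ \langle\mathsf C_i,\mathsf Y\mathsf Y^\top\rangle=b_i\ (i\in\mathcal E)\big\},\tag{4}$$

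with symmetric matrices $\mathsf C_i$ and $m=|\mathcal I|+|\mathcal E|$. The *relaxation* of (4) replaces $\mathsf Y\mathsf Y^\top$ by an arbitrary psd matrix $\mathsf X$.

Let $\bar{\mathsf Y}$ be a local minimizer, and let $B\supseteq\mathcal E$ index the binding constraints. Here MFCQ means that the equality gradients are independent and that some direction orthogonal to them decreases every binding inequality to first order. Under MFCQ, the multipliers form a nonempty polytope

$$\Lambda=\{\lambda\in\mathbb R^B:\ \lambda_i\ge0\ (i\in B\cap\mathcal I),\ \ \mathsf S(\lambda)\bar{\mathsf Y}=\mathsf O\},\qquad \mathsf S(\lambda)=\mathsf C_0+\sum_{i\in B}\lambda_i\mathsf C_i .$$

We call $\bar{\mathsf Y}$ *certified* if $\mathsf S(\lambda)$ is psd for some $\lambda\in\Lambda$. By weak duality, $\bar{\mathsf X}=\bar{\mathsf Y}\bar{\mathsf Y}^\top$ then solves the relaxation, and $\bar{\mathsf Y}$ solves (4) globally. Put

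$$r=\dim\operatorname{span}\{\mathsf C_i\bar{\mathsf Y}\}_{i\in B},\qquad r_0=\dim\operatorname{span}\{\bar{\mathsf Y}^\top\mathsf C_i\bar{\mathsf Y}\}_{i\in B},\qquad k=\dim\Lambda,\qquad \tau_s=\frac{s(s+3)}2 .$$

We use two published facts.

- *Second-order condition* ([Ben80]; see also [BHRV17, Thm. 2.1]). At a local minimizer satisfying MFCQ, if $\langle\mathsf C_i\bar{\mathsf Y},\mathsf D\rangle=0$ for all $i\in B$, then
$$\max_{\lambda\in\Lambda}\ \langle\mathsf S(\lambda),\mathsf D\mathsf D^\top\rangle\ge0.\tag{5}$$
- *Rank reduction* [Bar95, Pat98]. If $\ell$ linear equations have a psd solution, they have a psd solution whose rank $t$ satisfies $t(t+1)/2\le\ell$.

**Theorem 2.3** *Let $\bar{\mathsf Y}$ be a local minimizer of (4) satisfying MFCQ. Then $\bar{\mathsf Y}$ is certified in each of the following cases:*

(a) *$r-r_0<s$ and $k<\tau_s$;*

(b) *$r-r_0\le s$ and $k\le1$, the point $\bar{\mathsf Y}$ is a global minimizer, all constraints are binding, and the relaxation is bounded below.*

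**Proof.** Let $\mathcal A(\mathsf X)=(\langle\mathsf C_i,\mathsf X\rangle)_{i\in\{0\}\cup B}$, and define

$$T=\{\bar{\mathsf Y}\mathsf Z^\top+\mathsf Z\bar{\mathsf Y}^\top:\mathsf Z\in\mathbb R^{n\times s}\},\qquad T_0=\{\bar{\mathsf Y}\mathsf M\bar{\mathsf Y}^\top:\mathsf M=\mathsf M^\top\}\subseteq T.$$

Since $\Lambda\ne\emptyset$, the spaces $\mathcal A(T)$ and $\mathcal A(T_0)$ have dimensions $r$ and $r_0$. Let $\Phi(\mathsf Z)$ be the class of $\mathcal A(\bar{\mathsf Y}\mathsf Z^\top+\mathsf Z\bar{\mathsf Y}^\top)$ in the quotient $\mathcal A(T)/\mathcal A(T_0)$. Thus $\Phi$ is a linear map into a space of dimension $r-r_0$. We claim that

$$\max_{\lambda\in\Lambda}\ \langle\mathsf S(\lambda),\mathsf Z\mathsf Z^\top\rangle<0\quad\Longrightarrow\quad\Phi(\mathsf Z)\ne0.\tag{6}$$

Indeed, if $\Phi(\mathsf Z)=0$, there is a symmetric $\mathsf M$ such that $\mathsf D=\mathsf Z+\bar{\mathsf Y}\mathsf M$ satisfies $\mathcal A(\bar{\mathsf Y}\mathsf D^\top+\mathsf D\bar{\mathsf Y}^\top)=\mathsf o$. Because $\mathsf S(\lambda)\bar{\mathsf Y}=\mathsf O$, we have $\langle\mathsf S(\lambda),\mathsf D\mathsf D^\top\rangle=\langle\mathsf S(\lambda),\mathsf Z\mathsf Z^\top\rangle$ on $\Lambda$. So (6) follows from (5).

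Suppose that $\bar{\mathsf Y}$ is not certified. By compactness, the maximum over $\Lambda$ of the smallest eigenvalue of $\mathsf S(\lambda)$ is negative. The minimax theorem then gives a psd matrix $\mathsf W$ with

$$\max_{\lambda\in\Lambda}\ \langle\mathsf S(\lambda),\mathsf W\rangle<0.\tag{7}$$

An affine function on $\Lambda$ is determined by its values at $k+1$ affinely independent points. By rank reduction, we may therefore assume that the rank $t$ of $\mathsf W$ satisfies $t(t+1)/2\le k+1$.

*Case (a).* Here $k+1<(s+1)(s+2)/2$, so $t\le s$ and $\mathsf W=\mathsf V\mathsf V^\top$ for some $\mathsf V\in\mathbb R^{n\times s}$. The condition $\Phi(\mathsf V\mathsf R)=0$ consists of at most $s-1$ linear equations in $\mathsf R\in\mathbb R^{s\times s}$. By Theorem 2.2 it has an orthogonal solution. Then $\mathsf Z=\mathsf V\mathsf R$ satisfies $\mathsf Z\mathsf Z^\top=\mathsf W$ and $\Phi(\mathsf Z)=0$, contradicting (6) and (7).

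*Case (b).* Here $t=1$, say $\mathsf W=\mathsf u\mathsf u^\top$. By (6), the linear map $\mathsf p\mapsto\Phi(\mathsf u\mathsf p^\top)$ is injective on $\mathbb R^s$. Since $r-r_0\le s$, it is also surjective.

Consider the linear program of minimizing $y_0$ over $\Delta\in T$, where $\mathsf y=\mathcal A(\mathsf u\mathsf u^\top+\Delta)$, subject to $y_i\le0$ on $\mathcal I$ and $y_i=0$ on $\mathcal E$. Its dual is the maximization in (7). Hence some $\Delta\in T$ is feasible with $y_0<0$. By the surjectivity just shown, we obtain the same vector $\mathsf y$ from a matrix of the special form

$$\Delta=\bar{\mathsf Y}\mathsf p\mathsf u^\top+\mathsf u\mathsf p^\top\bar{\mathsf Y}^\top+\bar{\mathsf Y}\mathsf M\bar{\mathsf Y}^\top .$$

For $\theta\ge0$ put

$$\mathsf X(\theta)=\bar{\mathsf X}+\theta(\mathsf u\mathsf u^\top+\Delta)=[\bar{\mathsf Y}\ \ \mathsf u]\;\mathsf G(\theta)\;[\bar{\mathsf Y}\ \ \mathsf u]^\top,\qquad \mathsf G(\theta)=\begin{bmatrix}\mathsf I_s+\theta\mathsf M&\theta\mathsf p\\ \theta\mathsf p^\top&\theta\end{bmatrix}.$$

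As all constraints are binding, $\mathsf X(\theta)$ satisfies every linear constraint. Its objective value decreases linearly in $\theta$.

The matrix $\mathsf G(\theta)$ is positive definite for small $\theta>0$. It cannot remain so for all $\theta>0$, because the relaxation is bounded below. So $\mathsf G(\theta)$ is psd and singular for some $\theta>0$. Then $\mathsf X(\theta)$ is psd of rank at most $s$, contradicting the global optimality of $\bar{\mathsf Y}$. □

Part (b) also contains [BO15, Thm. 2.5]. Homogenizing the CDT problem with the constraint $x_0^2=1$ gives (4) with $s=1$, and at a degenerate point $r=2$, $r_0=1$ and $k\le1$.

At extreme points we obtain our second main result.

**Corollary 2.3** *Let $\bar{\mathsf Y}$ be a KKT point of (4) that has rank $s$ and satisfies MFCQ. Suppose that $\bar{\mathsf X}$ is an extreme point of the feasible set of the relaxation.*

(a) *If $r<\tau_s$ and $k<\tau_s$, then $\bar{\mathsf Y}$ is locally optimal if and only if it is certified.*

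(b) *If $s\ge2$, $m\le\tau_s+1$, $r<|B|$ and the relaxation is bounded below, then $\bar{\mathsf Y}$ is globally optimal if and only if it is certified.*

**Proof.** By extremality, no nonzero element of $T_0$ is annihilated by all binding constraints. Hence $r_0=s(s+1)/2=\tau_s-s$, and (a) follows from Theorem 2.3(a).

In (b) we have $r\le\tau_s$. If $r=\tau_s$, then all constraints are binding and $k\le1$, so Theorem 2.3(b) applies. Otherwise $r<\tau_s$ and $k\le m-r_0\le s+1<\tau_s$, so (a) applies. □

**Remark 2.1** *The proof of Theorem 2.3(a) uses MFCQ only to obtain a nonempty polytope of multipliers satisfying (5). Such a polytope also exists at every feasible local minimizer of the exact $\ell_1$ penalty function, because the usual epigraph formulation of the penalty problem satisfies MFCQ. At those points, part (a) holds even if the equality gradients are dependent.*

### 2.6 Summary: a hierarchy of conditions

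For problem (1) under MFCQ, some Hessian of the Lagrangian has at most the following number of negative eigenvalues.

| | nondegenerate | degenerate |
|---|---|---|
| local minimizer | $m$ | $m-1$ |
| global minimizer | $m-1$ | $m-2$ |

For $m=2$ these are the four bounds known for the CDT problem [Yua90, BO15].

For problem (4), at a point as in Corollary 2.3 with $\max\{r,k\}<s(s+3)/2$,

$$\bar{\mathsf Y}\text{ is locally optimal}\iff\bar{\mathsf Y}\text{ is globally optimal}\iff\mathsf S(\lambda)\text{ is psd for some }\lambda\in\Lambda .$$

The last condition is a linear matrix inequality on the polytope $\Lambda$.

## 3 Sharpness of the conditions

### 3.1 The inertia bounds

Let $\mathsf x\in\mathbb R^r$ with $r\ge1$, let $\mathsf z$ be a further vector of variables, and put

$$u_i=x_i-\|\mathsf x\|^2-\|\mathsf z\|^2,\qquad i=1,\dots,r.$$

Each inequality $u_i\ge0$ defines a ball through the origin. Let $\Pi$ be the orthogonal projector onto the complement of $(1,\dots,1)^\top$, and take

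$$f_0=2\sum_i u_i-\|\Pi\mathsf x\|^2 .$$

We have $\Pi\mathsf x=\Pi\mathsf u$ and $u_i\le\frac14$. On the intersection of the balls this gives $\|\Pi\mathsf x\|^2\le\|\mathsf u\|^2\le\sum_iu_i$, and therefore

$$f_0\ge\sum_iu_i\ge0.\tag{8}$$

In each of the following three examples, the constraints define ellipsoids and are all binding at the origin. MFCQ holds there, and (8) shows that the origin is a global minimizer.

*Independent gradients.* Omit $\mathsf z$ and impose $-u_i\le0$ for all $i$, so that $m=r$. The only Lagrangian is $-\|\Pi\mathsf x\|^2$. Hence $\bar\psi=m-1$.

*One dependence.* Take $\mathsf z\in\mathbb R^2$ and replace the last constraint by the pair $-u_r\pm z_1z_2\le0$, which implies it. Now $m=r+1$, and every Lagrangian has the form $-\|\Pi\mathsf x\|^2+\mu z_1z_2$. Hence $\bar\psi\ge r-1=m-2$, so Corollary 2.1 is sharp for every $m\ge2$.

*Two, three, five or nine dependences.* For $k\in\{2,3,5,9\}$, let $\mathsf z=(a,b)$ be a pair of real numbers, complex numbers, quaternions or octonions, respectively. The Hopf map

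$$\mathsf h(\mathsf z)=(\|a\|^2-\|b\|^2,\ 2ab)\in\mathbb R^k$$

satisfies $\|\mathsf h(\mathsf z)\|=\|\mathsf z\|^2$. Each form $\mu^\top\mathsf h$ has the eigenvalues $\pm\|\mu\|$, each $k-1$ times.

Let $\mathsf v_0,\dots,\mathsf v_k$ be the vertices of a regular simplex inscribed in the unit sphere of $\mathbb R^k$. Replace the last constraint by

$$-u_r+\tfrac12\mathsf v_j^\top\mathsf h(\mathsf z)\le0,\qquad j=0,\dots,k,$$

so that $m=r+k$. The simplex has inradius $1/k$, so these constraints imply $u_r\ge\|\mathsf z\|^2/(2k)$. By (8), the origin minimizes the objective $f_0-\|\mathsf z\|^2/(2k)$. Every Lagrangian now has the form

$$-\|\Pi\mathsf x\|^2-\frac{\|\mathsf z\|^2}{2k}+\mu^\top\mathsf h(\mathsf z).$$

Hence $\bar\psi\ge(r-1)+(k-1)=m-2$. For $r=1$ and $k=2$ this is a version of the examples of Arutyunov and Anitescu [Aru00, Ani00].

We do not determine the best bound for the other values of $m-r$.

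### 3.2 The two thresholds for matrix variables

In both examples, $\mathsf Y$ consists of a top block $\mathsf P\in\mathbb R^{s\times s}$ and a bottom block $\mathsf Z$. The point $\bar{\mathsf Y}$ has $\mathsf P=\mathsf I_s$ and $\mathsf Z=\mathsf O$. In both, $r_0=s(s+1)/2$, so $\bar{\mathsf X}$ is an extreme point of rank $s$.

*The threshold for $r$.* Let $\mathsf Z$ be a single row, and minimize $-\|\mathsf Z\|^2$ subject to $\mathsf P\mathsf P^\top=\mathsf I_s$ and $\mathsf P\mathsf Z^\top=\mathsf o$. Every feasible point has $\mathsf Z=\mathsf O$, so $\bar{\mathsf Y}$ is optimal. The $\tau_s$ constraint gradients are independent, so $r=\tau_s$ and $k=0$. The only multiplier is zero, and $\mathsf C_0$ is not psd.

Thus the bound on $r$ in Corollary 2.3(a) cannot be raised. The relaxation is unbounded here, and it becomes bounded if we add the nonbinding constraint $\|\mathsf Z\|^2\le1$. So neither of the last two hypotheses of Theorem 2.3(b) can be dropped.

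*The threshold for $k$.* Let $\mathsf Z$ have $s+1$ rows. The traceless symmetric matrices of order $s+1$ form a space of dimension $\tau_s$. In this space choose a simplex with vertices $\mathsf D_0,\dots,\mathsf D_{\tau_s}$ and with the origin in its interior.

A nonzero matrix $\mathsf Z\mathsf Z^\top$ is singular, so its traceless part is nonzero. By compactness, there is $\varepsilon>0$ such that

$$\max_j\ \langle\mathsf D_j,\mathsf Z\mathsf Z^\top\rangle\ge\varepsilon\|\mathsf Z\|^2\quad\text{for all }\mathsf Z.$$

Minimize $-\|\mathsf P\|^2-(1+\varepsilon)\|\mathsf Z\|^2$. As constraints, take $s(s+1)/2-1$ independent equations stating that $\mathsf P\mathsf P^\top$ is a multiple of $\mathsf I_s$, together with

$$\|\mathsf P\|^2+\|\mathsf Z\|^2+\langle\mathsf D_j,\mathsf Z\mathsf Z^\top\rangle\le s,\qquad j=0,\dots,\tau_s .$$

The objective is at least $-s$ on the feasible set, so $\bar{\mathsf Y}$ is a global minimizer. The direction $-\bar{\mathsf Y}$ verifies MFCQ, and $r=r_0$. The equality multipliers vanish and the inequality multipliers fill the unit simplex, so $k=\tau_s$. Every matrix

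$$\mathsf S(\lambda)=\operatorname{diag}\Big(\mathsf O,\ \sum_j\lambda_j\mathsf D_j-\varepsilon\mathsf I_{s+1}\Big)$$

has negative trace. Hence $\bar{\mathsf Y}$ is not certified, and the bound on $k$ cannot be raised, even at global minimizers.
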